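# One-Round Distributed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When training data is spread over many machines, the cheapest way to learn from it is for every machine to send a few examples to a coordinator, once. This is known to work for intersection-closed concept classes and to fail for half-planes. We determine exactly when it works. We introduce a combinatorial parameter, the *crossing dimension* $D$, and prove a dichotomy for realizable learning from arbitrarily partitioned data. If $D$ is finite, each machine can select $O(D^2\log 2D)$ examples, regardless of its sample size and of the number of machines, and the merged selections determine a classifier that is correct on all the data. If $D$ is infinite, error $\varepsilon$ requires messages of size $\Omega(1/\varepsilon)$, even for two machines with shared randomness. A variant of the dimension characterizes proper learning. We bound the dimension for several standard classes, including circular arcs, unions of intervals, decision lists and large-margin halfspaces.

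## 1. Introduction

Labelled data is often collected by separate parties, and their collections can look very different. One party may hold only positive examples and another only negative ones. The goal is a single classifier that is accurate for all of them, obtained without moving much data.

With interaction, this problem is well understood. Every class of finite VC dimension can be learned to error $\varepsilon$ by a boosting protocol with $O(\log(1/\varepsilon))$ rounds of short messages (Balcan et al., 2012; Daumé et al., 2012b). Each round, however, requires the machines to synchronize.

Mirzasoleiman et al. (2014) faced the same difficulty in submodular maximization. In their protocol GreeDi, each machine selects a small subset of its data, possibly larger than its own problem requires. The subsets are then merged, and the final decision is made on the merged set. Only one round of communication takes place.

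For learning, a single round is known to suffice for a few special families (Balcan et al., 2012; Daumé et al., 2012a). Kane et al. (2019) characterized the classes that can be learned with little communication when interaction is allowed. To our knowledge, the corresponding question for one round has remained open: *which concept classes can be learned from one short message per machine?*

We answer this question, and show that selecting and merging works whenever any one-round method does. Our contributions are the following.

- We define the crossing dimension $D$ of a class. If it is finite and the VC dimension is $d\le D$, our protocol **SupportMerge** makes no training errors and sends $O(dD\log 2D)$ examples per machine. A greedy variant reaches error $\varepsilon$ with $4D\lceil\log_2(1/\varepsilon)\rceil$ examples.
- We prove that every one-round protocol needs messages of size $\Omega(\min\{D,1/\varepsilon\})$. So the cost of a class is either bounded independently of $\varepsilon$, or at least of order $1/\varepsilon$.
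- We prove the same characterization for proper learning, with a second dimension.
- We apply the criterion. Arcs of a circle are learnable in one round, although the earlier sufficient conditions for a coordinator do not cover them. Unions of two intervals are not, and decision lists need exponentially long messages at small error.

Section 2 reviews earlier work and Section 3 states the problem. Section 4 presents the dimension, the protocol and the lower bound. Section 5 treats proper learning, Section 6 treats specific classes, and Section 7 concludes.

## 2. Background and Related Work

### 2.1 Selecting and Merging

Subsets whose union preserves the solution of an optimization problem are called composable coresets (Indyk et al., 2014). GreeDi builds such subsets greedily. In classification, the Cascade SVM (Graf et al., 2004) merges local support vectors, but relies on repeated passes to reach the global solution. Ghazi et al. (2023) use classes with mergeable encodings as a sufficient condition for efficient unlearning.

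### 2.2 Centralized Learning and Sample Compression

A sample compression scheme (Littlestone and Warmuth, 1986) selects a few examples from which all the labels of a sample can be recovered. Every VC class has a scheme of bounded size (Moran and Yehudayoff, 2016). Our setting demands more, because recovery must still succeed after other machines have added their own examples.

We borrow several techniques. Orienting a graph to bound leave-one-out error is due to Haussler et al. (1994), and our dimension resembles the pseudo-cubes of Daniely and Shalev-Shwartz (2014). The combination of the minimax theorem with VC sampling bounds appears in Alon et al. (2006) and Moran and Yehudayoff (2016). Our greedy analysis follows the halving argument of Kane et al. (2017). The lower bound uses the standard information argument for the index problem (Bar-Yossef et al., 2002). What is new is the graph to which these tools are applied, and the reconstruction rule of Section 4.2.

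### 2.3 Learning from Distributed Data

Balcan et al. (2012) learn intersection-closed classes in one round. They also give a one-round protocol for two parties when the class is learnable both properly and reliably. They note that this protocol does not extend to a coordinator or to more parties. Daumé et al. (2012a) give one-way protocols for thresholds, intervals and boxes, and an $\Omega(1/\varepsilon)$ lower bound for finding a separating line in the plane.

The closest work is that of Kane et al. (2019), who study interactive two-party protocols that send examples and bits. There, finite VC dimension characterizes efficient improper learning. For closed classes, finite VC and coVC dimensions characterize efficient proper learning. They also prove a round–communication tradeoff for half-planes, which gives $\tilde\Omega(1/\varepsilon)$ for one deterministic round. Section 6 shows that neither of their criteria survives the restriction to one round.

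## 3. Learning from Partitioned Samples

This section fixes notation, states the problem, and explains why the obvious approaches fall short.

### 3.1 Centralized Learning

Let $H\subseteq\{0,1\}^X$ be a class with at least two concepts and VC dimension $d$. An *example* is a pair $z=(x,y)\in X\times\{0,1\}$, and $\bar z=(x,1-y)$ is its opposite. A *sample* is a finite set of examples. It is *realizable* if some $h\in H$ is consistent with it. We write $S+z$ for $S\cup\{z\}$ and $S-z$ for $S\setminus\{z\}$.

**Theorem 1 (Haussler and Welzl, 1987; Blumer et al., 1989).** *Let $P$ be a distribution on a realizable sample $A$, and let $0<\eta\le 1/2$. There is a subset $B\subseteq A$ of size $O((d/\eta)\log(1/\eta))$ such that every $h\in H$ consistent with $B$ has error less than $\eta$ under $P$.*

### 3.2 The One-Round Problem

Machines $1,\dots,m$ hold samples $A_1,\dots,A_m$. The union is realizable, and the samples are otherwise arbitrary. The machines simultaneously send one message each to a coordinator, who has no data. A message consists of a subset of the sender's sample and a string of bits. Its *size* is the number of examples plus the number of bits. Shared randomness is allowed.

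The coordinator outputs a function $f:X\to\{0,1\}$. The protocol has *error* $\varepsilon$ if, on every input and with probability at least $2/3$, the function $f$ misclassifies at most an $\varepsilon$ fraction of each $A_i$. We let $Q_H(\varepsilon)$ be the least $s$ such that, for every $m$, some protocol has error $\varepsilon$ and messages of size at most $s$. The value $\varepsilon=0$ is allowed.

Subsets are unordered. An ordering of $s$ examples can be sent with $O(s\log s)$ bits, so allowing one for free would change our lower bounds by a logarithmic factor.

### 3.3 Naive Approaches

Each machine could send the subset of Theorem 1, and the coordinator could output any concept consistent with the union. This gives $Q_H(\varepsilon)=O((d/\varepsilon)\log(1/\varepsilon))$, and random subsampling achieves about the same.

Alternatively, each machine could send a minimal subset that is consistent with the same concepts as its whole sample. The size of this subset is at most the *star number* $\mathfrak s$ (Hanneke and Yang, 2015). This is the largest size of a realizable sample that remains realizable when any single label is flipped. The method makes no errors, but $\mathfrak s$ is infinite even for intervals.

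Finally, each machine could send an ordinary compression of its sample. To see why this fails, let $H$ be the unions of two intervals. Place $N^2$ points on the line in $N$ consecutive runs of length $N$. Call the runs *columns*, and let *row* $u$ consist of the $u$-th point of every run. Machine 1 holds part of row $u$, labelled 0, and machine 2 holds part of column $v$, labelled 1. Exactly one of them holds the point where the row and the column cross.

Each local sample has a constant label and is trivial to compress. The coordinator, however, must find out who holds the crossing point, and neither machine knows which of its points that is. We will show that a general form of this situation is the only obstacle to learning in one round.

## 4. The SupportMerge Approach

We first define the dimension, then give the protocol and its greedy variant, and then prove a lower bound. All proofs are in the appendix.

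### 4.1 The Crossing Dimension

**Definition 2.** Let $S,S'$ be samples with $z\in S$ and $z'\in S'$, and put $R=(S-z)\cup(S'-z')$. The pairs $(S,z)$ and $(S',z')$ *conflict* if $z'=\bar z$ and both $R+z$ and $R+z'$ are realizable.

Thus two samples conflict when they disagree at one point and their other examples do not decide its label.

**Definition 3.** A *crossing graph* for $H$ is a finite loopless multigraph, with at least one edge, in which each end of each edge carries an example. Let $S_u$ be the set of examples carried at vertex $u$. We require that:

1. the ends at any one vertex carry distinct examples;
2. if an edge carries $z$ at $u$ and $z'$ at $v$, then $(S_u,z)$ and $(S_v,z')$ conflict.

The *crossing dimension* $\mathrm{cd}(H)$ is the supremum of the minimum degree over all crossing graphs.

The example of Section 3.3 is the complete bipartite graph on rows and columns, which has minimum degree $N$. The labelings of a shattered set form a hypercube that is also a crossing graph, so $\mathrm{cd}(H)\ge d\ge1$.

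When the dimension is finite, responsibility for all conflicts can be assigned in advance, with only a few examples of each sample involved.

**Lemma 4.** *Let $D=\mathrm{cd}(H)<\infty$. One can choose, for every realizable sample $S$, a set $\mu(S)\subseteq S$ of at most $2D$ marked examples with the following property. Whenever $(S,z)$ and $(S',z')$ conflict, $z\in\mu(S)$ or $z'\in\mu(S')$.*

We fix such a marking. It depends only on $H$.

### 4.2 A Protocol with Messages of Constant Size

A machine cannot simply send its marked examples, because the coordinator does not know the sample in which they were marked. We therefore use the marking indirectly.

**Definition 5.** A sample $T$ *vouches* for an example $z$ if $z\in T$, or if $T+z$ is realizable and $z\notin\mu(T+z)$. A sample $B$ *supports* $z$ if, for all $h,h'\in H$ consistent with $B$, some sample $T$ consistent with both $h$ and $h'$ vouches for $z$.

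Two facts follow at once. If a subset of $B$ vouches for $z$, then $B$ supports $z$. If $B$ supports $z$, then so does every superset of $B$. The second fact is what makes merging safe.

The sample $T$ in the definition of support need not be contained in $B$, and it is never transmitted. This is why the message size can be independent of the sample size.

> **Algorithm 1: SupportMerge**
>
> **Input:** samples $A_1,\dots,A_m$. **Output:** a classifier $f_B$.
>
> 1. Each machine $i$ selects a smallest $B_i\subseteq A_i$ that supports every example of $A_i$.
> 2. The coordinator merges the selections into $B=\bigcup_i B_i$.
> 3. Let $Z(B)$ be the set of examples $z$ such that $B$ supports $z$ and $B+z$ is realizable.
> 4. Return any function $f_B$ consistent with $Z(B)$.

**Theorem 6.** *Let $D=\mathrm{cd}(H)<\infty$. Algorithm 1 is well defined, each $B_i$ has size $O(dD\log 2D)$, and $f_B$ is consistent with every $A_i$. In particular, $Q_H(0)=O(dD\log 2D)$.*

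The protocol is deterministic and sends no bits. The coordinator does not need to know $m$, or which machine sent which example.

### 4.3 Greedy Selection

If a small error is acceptable, the factor $d\log 2D$ can be replaced by $\log(1/\varepsilon)$. Call a subset of $A_i$ with fewer than $4D$ examples a *block*. Given a collection of blocks, count the examples of $A_i$ for which at least one of them vouches. This is a coverage function, so it is monotone and submodular. As in GreeDi, each machine can maximize it greedily.

**Theorem 7.** *Let $D=\mathrm{cd}(H)<\infty$ and $0<\varepsilon<1$. In step 1 of Algorithm 1, let $B_i$ instead be the union of $\lceil\log_2(1/\varepsilon)\rceil$ greedily chosen blocks. Then $f_B$ misclassifies at most an $\varepsilon$ fraction of each $A_i$. In particular,*
$$Q_H(\varepsilon)\le 4D\lceil\log_2(1/\varepsilon)\rceil .$$

### 4.4 A Lower Bound for All Protocols

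**Theorem 8.** *For every class $H$ and every $0\le\varepsilon\le1/2$, a one-round protocol with error $\varepsilon$ needs messages of size at least*
$$\frac1{400}\min\Big\{\mathrm{cd}(H),\ \frac1{4\varepsilon}\Big\},$$
*where $1/0=\infty$. This holds already for two machines.*

At $\varepsilon=1/(4D)$, Theorems 7 and 8 agree up to a factor $O(\log 2D)$. Theorems 6 and 8 together give the characterization.

**Corollary 9.** *The following are equivalent for every class $H$.*

1. *The crossing dimension of $H$ is finite.*
2. *There is a deterministic one-round protocol with error zero, for any number of machines, in which each machine sends a bounded number of examples and nothing else.*
3. *There are randomized one-round protocols for two machines with error $\varepsilon$ and messages of size $o(1/\varepsilon)$ as $\varepsilon\to0$.*

So no class has an intermediate cost such as $\log(1/\varepsilon)$ or $\varepsilon^{-1/2}$. For a fixed VC class, either Algorithm 1 sends a constant number of examples, or the first method of Section 3.3 is optimal up to a factor $O(\log(1/\varepsilon))$.

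### 4.5 Performance on Sampled Data

The guarantee extends to unseen examples, as in the model of Balcan et al. (2012). We take $X$ countable to avoid questions of measurability.

**Theorem 10.** *Let $s\ge1$ be the size bound of Theorem 6 and let $0<\varepsilon,\delta\le1/2$. Suppose machine $i$ draws $n$ independent examples from its own distribution $P_i$, and all examples are labelled by one concept in $H$. For a sample size*
$$n=O\Big(\frac{s\log(1/\varepsilon)+\log(m/\delta)}{\varepsilon}\Big),$$
*with probability at least $1-\delta$ the output of Algorithm 1 has error at most $\varepsilon$ under every $P_i$.*

## 5. Proper Learning

We now require the output to belong to $H$, and write $Q^{\mathrm p}_H(\varepsilon)$ for the resulting cost. Examples at different points can now exclude each other, possibly because of data held by other machines. We widen the notion of conflict accordingly.

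Say that $(S,z)$ and $(S',z')$ *properly conflict* if there is a sample $R\supseteq(S-z)\cup(S'-z')$ such that $R+z$ and $R+z'$ are realizable but $R+z+z'$ is not. The *proper crossing dimension* $\mathrm{pcd}(H)$ is given by Definition 3 with proper conflicts in place of conflicts. Every conflict is a proper conflict, so $\mathrm{cd}(H)\le\mathrm{pcd}(H)$.

Following Kane et al. (2019), call $H$ *closed* if it contains every function all of whose finite restrictions are realizable. Every class on a finite domain is closed.

**Theorem 11.** *Let $H$ be closed and $D=\mathrm{pcd}(H)$. For $0\le\varepsilon\le1/2$,*
$$Q^{\mathrm p}_H(\varepsilon)\ge\frac1{400}\min\Big\{D,\frac1{4\varepsilon}\Big\}.$$
*If $D<\infty$, then $Q^{\mathrm p}_H(0)=O(dD\log2D)$, and $Q^{\mathrm p}_H(\varepsilon)\le4D\lceil\log_2(1/\varepsilon)\rceil$ for $0<\varepsilon<1$.*

The protocol is again Algorithm 1, with a marking for proper conflicts. Step 4 can then always return a member of $H$. The lower bound uses more than two machines.

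## 6. Specific Classes

The dimension can often be bounded by counting edges or by drawing a grid. We start with upper bounds.

**Proposition 12.**

1. *Every class satisfies $\mathrm{pcd}(H)\le\mathfrak s$.*
2. *Every intersection-closed class satisfies $\mathrm{pcd}(H)\le 2d$.*
3. *The arcs of a circle have crossing dimension at most 4. Their star number is infinite. They lie in no intersection-closed class of finite VC dimension, even after the labels on a fixed set of points are flipped.*

The first two parts show that the known sufficient conditions are special cases of ours. The third shows that those conditions are not necessary.

**Proposition 13.** *The following bounds hold.*

| Class | Crossing dimension |
|---|---|
| Unions of two intervals on the line | $\infty$ |
| Half-planes | $\infty$ |
| Axis-parallel rectangles in the plane together with their complements | $\infty$ |
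| Decision lists on $2p$ Boolean variables | $\ge 2^p$ |
| Halfspaces with margin at least $0.15$ on a suitable set of unit vectors in $\mathbb R^{2N}$ | $\ge N$ |

The third row shows that a union of two classes can be hard although each is easy. For decision lists, one round needs messages of size $\Omega(\min\{2^p,1/\varepsilon\})$, whereas $O(p\log p)$ bits per machine suffice with interaction (Balcan et al., 2012). By the last row, no single pass of a cascade-type method can have bounded messages and arbitrarily small error on arbitrary partitions, even at constant margin.

The *coVC dimension* is the least $w$ such that every non-realizable sample has a non-realizable subset of size at most $w$. One might expect it, together with $\mathrm{cd}$, to control proper learning in one round. It does not.

**Proposition 14.** *For every $N$ there is a finite class with $\mathrm{cd}\le4$, coVC dimension at most 3, and $\mathrm{pcd}\ge N$.*

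## 7. Conclusion

The crossing dimension characterizes realizable learning in one round, and its proper variant characterizes proper learning. Whenever messages of size $o(1/\varepsilon)$ suffice, it is enough to select and merge a bounded number of examples.

The results concern communication only. Like the one-inclusion graph algorithm, the general protocol is not claimed to be computationally efficient. At error zero, our bounds differ by a factor $O(d\log 2D)$, and we do not know whether this factor is needed. Noisy labels and a fixed number of rounds greater than one are not covered.

## Appendix A. Proofs

We use one observation throughout. A conflict between $(S,z)$ and $(S',z')$ persists if $S$ and $S'$ are replaced by subsets that still contain $z$ and $z'$. The same is true of proper conflicts. Hence deleting vertices or splitting a vertex preserves the two conditions of Definition 3.

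### A.1 Proof of Lemma 4

First fix a finite family $\mathcal S$ of realizable samples. A *node* is a pair $a=(S,z)$ with $z\in S\in\mathcal S$. Consider the linear program
$$\min\lambda\quad\text{subject to}\quad t_a+t_b\ge1\ \text{ for each conflict }\{a,b\},\qquad \sum_{z\in S}t_{(S,z)}\le\lambda\ \text{ for each }S,\qquad t\ge0 .$$
Let $\lambda^*$ be its value. Given an optimal solution, put $\mu(S)=\{z:t_{(S,z)}\ge1/2\}$. This marks at least one side of every conflict, and $|\mu(S)|\le2\lambda^*$. It remains to show that $\lambda^*\le D$. We may assume $\lambda^*>0$.

By duality there are nonnegative rationals $p_S$ and $w_{ab}$, indexed by samples and conflicts, such that
$$\sum_Sp_S=1,\qquad \sum_{\{a,b\}}w_{ab}=\lambda^*,\qquad \sum_b w_{ab}\le p_S\ \text{ for each node }a=(S,z).$$
Let $L$ be a common denominator. Build a multigraph with $Lp_S$ vertices for each $S$, called copies of $S$, and $Lw_{ab}$ edges for each conflict $\{a,b\}$.

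At most $Lp_S$ edge ends belong to a node $a=(S,z)$. Attach them to distinct copies of $S$, and let each carry $z$. The ends at any vertex then carry distinct examples. There are no loops, because a realizable sample cannot contain both $z$ and $\bar z$. By the observation above, this is a crossing graph. It has $L$ vertices and $\lambda^*L$ edges.

Repeatedly delete any vertex of degree less than $\lambda^*$. Initially $|E|=\lambda^*|V|$, and after any deletion $|E|>\lambda^*|V|$. So the graph never becomes empty. The process ends with a crossing graph of minimum degree at least $\lambda^*$, which proves $\lambda^*\le D$.

Now consider all realizable samples. For each $S$ there are finitely many choices of $\mu(S)$ of size at most $2D$, and each conflict constrains only two of these choices. We have shown that every finite set of constraints can be satisfied. By Tychonoff's theorem, all of them can be satisfied at once. ∎

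### A.2 Proof of Theorem 6

The theorem follows from two lemmas.

**Lemma 15.** *For every realizable $B$, the set $Z(B)$ does not contain both $z$ and $\bar z$.*

*Proof.* Suppose it does. Let $h$ realize $B+z$ and let $h'$ realize $B+\bar z$. Since $B$ supports both examples, there are samples $T$ and $T'$, each consistent with both $h$ and $h'$, that vouch for $z$ and $\bar z$ respectively.

As $h'$ misclassifies $z$, we have $z\notin T$, and hence $z\notin\mu(T+z)$. Similarly $\bar z\notin T'$ and $\bar z\notin\mu(T'+\bar z)$. But $h$ realizes $(T\cup T')+z$, and $h'$ realizes $(T\cup T')+\bar z$. So $(T+z,z)$ and $(T'+\bar z,\bar z)$ conflict, and neither side is marked. This contradicts Lemma 4. ∎

**Lemma 16.** *Every realizable sample $A$ has a subset of size $O(dD\log2D)$ that supports all examples of $A$.*

*Proof.* Call a triple $(z,h,h')\in A\times H\times H$ *bad* if no sample consistent with both $h$ and $h'$ vouches for $z$. Its *error set* $E$ consists of the examples of $A$ that $h$ or $h'$ misclassifies. We have $z\in E$, since otherwise $\{z\}$ would be consistent with both concepts and would vouch for $z$.

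A subset of $A$ that meets the error set of every bad triple supports all of $A$. If there are no bad triples, the empty set suffices. Otherwise only finitely many pairs $(z,E)$ arise, and we keep one bad triple for each.

*Step 1: under any distribution on bad triples, some $a\in A$ lies in the error set with probability at least $1/(8D)$.*

Draw $q=4D$ independent triples $(z_i,h_i,h_i')$ with error sets $E_i$, and let $S=\{z_1,\dots,z_q\}\subseteq A$. Call an index $i$ *isolated* if $z_j\notin E_i$ for all $j\ne i$.

Suppose $i$ is isolated. Since $z_i\in E_i$, the example $z_i$ differs from every other $z_j$. Moreover, $S-z_i$ is consistent with $h_i$ and $h_i'$. The triple is bad, so $S-z_i$ does not vouch for $z_i$, which means $z_i\in\mu(S)$. Hence at most $2D$ indices are isolated.

By symmetry, index 1 is isolated with probability at most $1/2$. A union bound gives
$$(q-1)\Pr[z_2\in E_1]\ge\tfrac12 .$$
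Since $z_2$ and $E_1$ are independent, some value $a$ of $z_2$ satisfies $\Pr[a\in E_1]\ge1/(8D)$.

*Step 2: choosing the subset.*

By Step 1 and the minimax theorem, there is a distribution $P$ on $A$ with $P(E)\ge1/(8D)$ for every bad triple. So in every bad triple, $h$ or $h'$ has error at least $1/(16D)$ under $P$. Apply Theorem 1 with $\eta=1/(16D)$. The resulting subset has size $O(dD\log2D)$. It is inconsistent with $h$ or $h'$ for every bad triple, so it meets every error set. ∎

Lemma 16 bounds the size of $B_i$, and Lemma 15 shows that step 4 can be carried out. Let $z\in A_i$. The set $B_i$ supports $z$, so $B$ does too. The sample $B+z$ is realizable because it lies in $\bigcup_jA_j$. Therefore $z\in Z(B)$, and $f_B$ classifies $z$ correctly. ∎

### A.3 Proof of Theorem 7

Let $U\subseteq A_i$ be the set of examples for which no chosen block vouches yet, and suppose it is nonempty. Draw $z_1,\dots,z_{4D}$ independently and uniformly from $U$, and let $S$ be the set of values drawn.

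If the other draws fail to vouch for $z_j$, then $z_j$ occurs only once and belongs to $\mu(S)$. This happens for at most $2D$ indices. By symmetry, the block $\{z_1,\dots,z_{4D-1}\}$ vouches for $z_{4D}$ with probability at least $1/2$. Hence some block vouches for at least half of $U$, and so does the greedy choice.

After $\lceil\log_2(1/\varepsilon)\rceil$ steps, $|U|\le\varepsilon|A_i|$. Every example outside $U$ is supported by $B_i$, and is therefore classified correctly as in Section A.2. ∎

### A.4 Proof of Theorem 8 and Corollary 9

Let $N$ be a positive integer with $N\le\mathrm{cd}(H)$ and $2N\varepsilon\le1$. We show that the message size $s$ exceeds $N/400$. The theorem follows because $\lfloor1/(2\varepsilon)\rfloor\ge1/(4\varepsilon)$ for $0<\varepsilon\le1/2$.

**The input.** Take a crossing graph of minimum degree at least $N$. Split its vertices so that all degrees lie between $N$ and $2N-1$.

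Choose a uniformly random directed edge $e$, from $u$ to $v$, carrying $z$ at $u$ and $z'$ at $v$. Choose an independent uniform bit $\sigma$.

- Machine 1 receives each example of $S_u-z$ independently with probability $1/2$. It receives $z$ if and only if $\sigma=1$.
- Machine 2 receives each example of $S_v-z'$ independently with probability $1/2$. It receives $z'$ if and only if $\sigma=0$.

The union is realizable, by the definition of a conflict. Each sample has fewer than $2N$ examples, so a successful output makes no mistake on either. Such an output agrees with $z$ if $\sigma=1$ and with $z'=\bar z$ if $\sigma=0$. Thus the output and $e$ determine $\sigma$.

By averaging, fix the randomness of the protocol so that it succeeds with probability at least $2/3$ on this input distribution. Let $M_1,M_2$ be the two messages. With information measured in bits, Fano's inequality gives
$$I(\sigma;M_1,M_2\mid e)\ge1-H_2(1/3)>0.08, \tag{1}$$
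where $H_2$ is the binary entropy function.

**The information in one message.** Let $K$ bound the number of messages a machine can send when its sample is a subset of a given $S_u$. Conditioned on $e$, the input of machine 1 is a uniformly random subset of $S_u$, and $\sigma$ indicates whether this subset contains $z$.

For a vertex $u$, let $(a_z)_{z\in S_u}$ be the indicator vector of a uniformly random subset of $S_u$. Let $M^u$ be the message of machine 1 on that subset. The coordinates are independent, so
$$\sum_{z\in S_u}I(a_z;M^u)\le I(a;M^u)\le\log_2K .$$
Sum this over the vertices and divide by the number of directed edges, which is at least $N|V|$. We obtain $I(\sigma;M_1\mid e)\le(\log_2K)/N$. The same bound holds for $M_2$.

The messages are independent given $e$ and $\sigma$. So the left side of (1) is at most the sum of these two bounds, and
$$\log_2K>0.04\,N. \tag{2}$$

**Counting messages.** If $s=0$, then $K=1$, contradicting (2). Suppose $1\le s\le N/400$. Writing $\mathrm e$ for Euler's number, we can take
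$$K\le2^{s+1}\sum_{j\le s}\binom{2N}{j}\le\Big(\frac{8\mathrm eN}{s}\Big)^s .$$
The right side increases with $s$ in this range. Hence $\log_2K\le(N/400)\log_2(3200\,\mathrm e)<0.033N$, again contradicting (2). This proves Theorem 8.

In Corollary 9, statement 1 implies 2 by Theorem 6, and 2 trivially implies 3. Statement 3 implies 1 by Theorem 8. ∎

### A.5 Proof of Theorem 10

We use the compression argument of Littlestone and Warmuth (1986). Fix a machine $i$ and a set of at most $s$ of its $n$ draws, and condition on their values. Suppose the examples they do not support have $P_i$-probability greater than $\varepsilon$. Then they support all the remaining draws with probability at most $(1-\varepsilon)^{n-s}$.

Take a union bound over machines and sets of draws. With probability at least
$$1-m(\mathrm en/s)^s(1-\varepsilon)^{n-s},$$
every $B_i$ supports a set of examples of $P_i$-probability at least $1-\varepsilon$. This probability is at least $1-\delta$ for the stated $n$. If a supported example $z$ is labelled by the target concept, then $B+z$ is realizable. So $z\in Z(B)$, and it is classified correctly. ∎

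### A.6 Proof of Theorem 11

**Upper bounds.** The proof of Lemma 4 applies to proper conflicts. Only the absence of loops needs checking. If $(S,z)$ and $(S',z')$ properly conflict through $R$, then $z'\notin R+z$, whereas $S\subseteq R+z$. So $z'\notin S$, and $S\ne S'$.

Lemma 16 and the greedy argument use only the bound $|\mu(S)|\le2D$, so they remain valid. We must show that some member of $H$ is consistent with $Z(B)$. Since $H$ is closed, it suffices by compactness to show that $B$ is realizable together with any finite subset of $Z(B)$.

Suppose not, and let $\{z_1,\dots,z_w\}\subseteq Z(B)$ be a minimal set that is not realizable together with $B$. By the definition of $Z(B)$, we have $w\ge2$. Put $R=B\cup\{z_3,\dots,z_w\}$. By minimality, some $h$ realizes $R+z_1$ and some $h'$ realizes $R+z_2$. Necessarily $h$ misclassifies $z_2$, and $h'$ misclassifies $z_1$.

Both concepts are consistent with $B$. So for $j=1,2$ there is a sample $T_j$, consistent with both, that vouches for $z_j$. Then $z_j\notin T_j$, and hence $z_j\notin\mu(T_j+z_j)$.

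Let $R'=R\cup T_1\cup T_2$. The concept $h$ realizes $R'+z_1$, and $h'$ realizes $R'+z_2$, but $R'+z_1+z_2$ is not realizable. Thus $(T_1+z_1,z_1)$ and $(T_2+z_2,z_2)$ properly conflict with neither side marked, a contradiction.

**Lower bound.** Use the input of Section A.4 on a crossing graph for proper conflicts. For each edge fix a sample $R$ that witnesses its conflict. Give each example of the chosen edge's $R$ to a separate additional machine. Pad with empty machines so that their number does not depend on the edge.

The union of the inputs lies in $R+z$ or in $R+z'$, so it is realizable. A successful output belongs to $H$ and is consistent with $R$, so it cannot agree with both $z$ and $z'$. It agrees with the one that is present, and therefore determines $\sigma$. Once the protocol's randomness is fixed, the additional messages depend only on $e$. So (1) still holds, and the rest of the proof is unchanged. ∎

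### A.7 Proof of Proposition 12

Consider a vertex $u$ of positive degree in a crossing graph of either kind. The sample $S_u$ is realizable. For each $z\in S_u$, the concept that realizes $R+z'$ agrees with $S_u-z$ and misclassifies $z$. So every single label of $S_u$ can be flipped. This proves part 1.

For part 2, suppose both ends of an edge carry negative examples. The intersection of the concepts realizing $R+z$ and $R+z'$ would then realize $R+z+z'$, which is impossible. So every edge has a positive end.

On the positive points at a vertex, $H$ realizes the all-ones pattern and every pattern with a single zero. Taking intersections shows that these points are shattered, so there are at most $d$ of them. Hence $|E|\le d|V|$, and the minimum degree is at most $2d$.

For part 3, note that arcs realize exactly the samples with at most two label changes around the circle. Suppose a crossing graph has minimum degree at least 5. If some $S_u$ contained both labels, one of its points would be interior to a run of equal labels and could not be flipped. So every $S_u$ has a constant label, and adjacent vertices have opposite labels.

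Let an edge $uv$ carry the point $x$. Since $x$ can take either label, it lies between the run formed by the other points of $S_u$ and the run formed by the other points of $S_v$. Cut the circle at a fixed point that the graph does not use. At least one of these two runs, extended to $x$, is not cut. So $x$ is the first or last point of $S_u$ or of $S_v$ in the resulting linear order. Charge the edge to that vertex. Each vertex is charged at most twice, so $|E|\le2|V|$. This contradicts the minimum degree.

Any all-negative sample stays realizable when one label is flipped, so the star number is infinite. Finally, flip the labels on any fixed set. There is an infinite set $Y$ on which either all labels or no labels were flipped. Single points and their complements are arcs, so the new class realizes $Y\setminus\{x\}$ on $Y$ for every $x\in Y$. Intersections of these concepts shatter every finite subset of $Y$. ∎

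### A.8 Proof of Proposition 13

In each case we give distinct points $x_{uv}$, for $u,v\in[N]$. For each $(u,v)$ we give two concepts that disagree at $x_{uv}$, are 0 on the rest of row $u$, and are 1 on the rest of column $v$. The complete bipartite graph on rows and columns, with label 0 at the row ends and label 1 at the column ends, is then a crossing graph of degree $N$.

*Two intervals.* Use the points of Section 3.3. The concepts are column $v$, and column $v$ without $x_{uv}$.

*Half-planes.* For small $\delta>0$, let
$$x_{uv}=(v+\delta u,\ v^2+2v\delta u-\delta^2u^2).$$
Consider the line whose height at abscissa $v+t$ is $v^2+2vt-2\delta ut+\delta^2u^2$. The point $x_{u'v}$ lies exactly $\delta^2(u-u')^2$ below it. Shift the line up or down by $\delta^2/2$, and label the lower side 1. Both half-planes contain the rest of column $v$, and they disagree at $x_{uv}$.

As $\delta\to0$, both lines tend to the tangent to the parabola $y=x^2$ at $v$, and column $v'$ tends to the point $(v',v'^2)$. For $v'\ne v$, this point lies at least 1 above the tangent. So for small $\delta$ all other columns are labelled 0.

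*Rectangles and complements.* Let $x_{uv}=(v,u)$. Use a thin rectangle around column $v$, and the complement of a thin rectangle around row $u$.

*Decision lists.* Let $x_{uv}=(u,v)$ with $u,v\in\{0,1\}^p$. The list outputs 0 if some bit of the second half differs from $v$. Otherwise it outputs 1 if some bit of the first half differs from $u$. Otherwise it outputs a default label, which can be 0 or 1.

*Large margin.* Let $x_{uv}=(\mathbf e_u,\mathbf e_v)/\sqrt2$, where the $\mathbf e_j$ are the standard basis vectors. Use the affine function
$$g(x)=\sqrt2\,\langle(-\mathbf e_u,2\mathbf e_v),x\rangle-\theta,\qquad\theta\in\{\tfrac12,\tfrac32\}.$$
It equals $1-\theta$ at $x_{uv}$, $2-\theta$ on the rest of the column, $-1-\theta$ on the rest of the row, and $-\theta$ elsewhere. The weight vector has norm $\sqrt{10}$, so the margin is at least $1/(2\sqrt{10})>0.15$. ∎

### A.9 Proof of Proposition 14

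Take three points $a_e,b_e,c_e$ for each $e\in[N]^2$. Let $H$ consist of the empty set and all the sets $\{a_e,c_e\}$ and $\{b_e,c_e\}$.

This class is contained in the class of sets of size at most two, which is intersection-closed and has VC dimension 2. Conflicts persist in a larger class, so $\mathrm{cd}(H)\le4$ by Proposition 12.

A non-realizable sample contains a positive example. At most two concepts agree with that example, and each is refuted by one further example. So the coVC dimension is at most 3.

Finally, in the complete bipartite graph on $[N]\times[N]$, let the edge $e=(u,v)$ carry $z=(a_e,0)$ at $u$ and $z'=(b_e,0)$ at $v$. Let $R$ consist of $(c_e,1)$ and the other examples at $u$ and $v$. Then $\{b_e,c_e\}$ realizes $R+z$, and $\{a_e,c_e\}$ realizes $R+z'$, while no concept realizes $R+z+z'$. Hence $\mathrm{pcd}(H)\ge N$. ∎
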